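\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A sharp threshold for correlation transfer\\ by bistable neurons in the weak-noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the weak-noise limit of the long-timescale spike count correlation of two identical, uncoupled neurons driven by partly common white noise. The model may have any number of variables. We assume a compact state space, nondegenerate noise, finitely many recurrent classes, and no attractors except a hyperbolic spiking cycle and possibly a hyperbolic rest state. Without a rest state, the limit is the value predicted by the phase-resetting curve (PRC). With one, as in Type II neurons near onset, it depends on the barriers $H_s$ and $H_r$ for leaving the spiking and resting states. The limit is the PRC value if $H_s>2H_r$. It is zero if $H_s<2H_r$, for every PRC and every input correlation $c<1$. When $H_r<H_s<2H_r$ the cells fire regularly almost all the time and synchronize as their PRC predicts, but their correlation vanishes in windows exponentially longer than $\exp[(H_s-H_r)/\sigma^2]$, where $\sigma$ is the noise amplitude. In this range, if all noise sources are shared equally, we also find the exponential rate of the collapse and show that the covariance has its own threshold, $H_s=(1+c)H_r$.
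\end{abstract}

\section{Introduction}

Neurons that share input produce correlated spikes, and these correlations affect how much a population can encode and how strongly it drives its targets. How much of the input correlation survives spike generation depends on the dynamics of the cell \cite{Rocha}. The usual measure is
\[
\rho_T=\frac{\Cov(N^1_T,N^2_T)}{\sqrt{\Var N^1_T\,\Var N^2_T}},
\]
where $N^i_T$ counts the spikes of cell $i$ in a window of length $T$.

Which features of a neuron determine $\rho_T$? Barreiro, Shea-Brown and Thilo \cite{BST} answered this for phase oscillators with weakly correlated inputs. Over long windows a Type I PRC passes on about two thirds of the input correlation and a sinusoidal Type II PRC passes on none, while over short windows the order is reversed. Abouzeid and Ermentrout \cite{AE} gave weak-noise formulas for any input correlation $c$, building on \cite{Nakao,ME}. Their Type II value is $1-\sqrt{1-c^2}$, so the cancellation holds only to first order in $c$. The authors of \cite{BST} left open what happens in conductance-based models, where the global phase portrait may matter. They later studied one such family numerically \cite{BTS}.

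Here we answer that question for weak, nondegenerate noise and for neurons whose only attractors are a spiking cycle and possibly a rest state. The second possibility is typical of Type II cells: near the onset of firing, the Hodgkin--Huxley model and the squid axon are both bistable \cite{GLR}. Noise then makes the cell alternate between firing, for times of order $e^{H_s/\sigma^2}$, and pausing, for times of order $e^{H_r/\sigma^2}$. If $H_s>H_r$, pauses occupy a vanishing fraction of time, and one might expect the PRC prediction $\rho_Z$ to apply. We prove instead that
\begin{equation}\label{main}
\lim_{\sigma\to0}\ \lim_{T\to\infty}\rho_T=
\begin{cases}\rho_Z&\text{if there is no rest state, or if }H_s>2H_r,\\[2pt]
0&\text{if }H_s<2H_r.\end{cases}
\end{equation}

The factor two is known from single-cell variability. Lindner and Sokolov \cite{LS}, and for neurons Kullmann, Knoll, Bernardi and Lindner \cite{KKBL}, used a two-state approximation to predict giant diffusion when neither barrier exceeds twice the other. The latter paper also shows that it degrades the transmission of a weak periodic signal. On the rigorous side, Dupuis and Wu \cite{DW} bound variances of time averages for diffusions with point attractors, and \cite{GPS} justifies phase reduction for one oscillator before it escapes from its cycle. These works treat a single system. To obtain \eqref{main} we must control the covariance of two cells beyond linear response, over times that include arbitrarily many escapes, and to a precision that resolves phase diffusion.

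We first split the fluctuations of the spike count into phase diffusion, rare switches and a negligible remainder. Gaussian hypercontractivity shows that switches contribute far less to the covariance than to the variance. This gives \eqref{main} and a second threshold, $H_s=(1+c)H_r$, for the covariance (Theorem~\ref{long}). We then turn to finite windows and locate the timescale at which correlation is lost (Theorem~\ref{short}).

\section{Neuron models and correlation transfer}

\subsection{Models with a spiking cycle and a rest state}

The two cells obey the Stratonovich equations
\begin{equation}\label{sde}
dX^i=F(X^i)\,dt+\sigma G(X^i)\circ dW^i,\qquad
W^i=\Lambda^{1/2}W^0+(\mathrm{Id}-\Lambda)^{1/2}B^i .
\end{equation}
Here $W^0,B^1,B^2$ are independent Brownian motions in $\mathbb R^m$. The matrix $\Lambda=\mathrm{diag}(c_1,\dots,c_m)$ lists the shared fraction $c_k\ge0$ of each noise source. Throughout,
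\[
c=\max_k c_k<1 .
\]
For example, the current noise may be partly shared and the channel noise private.

The quasipotential $\cV(x,y)$ is the infimum of $\frac12\int|u|^2dt$ over solutions of $\dot\varphi=F(\varphi)+G(\varphi)u$ that lead from $x$ to $y$ in any finite time. Points are equivalent if $\cV(x,y)=\cV(y,x)=0$. A class $K$ is stable if $\cV(x,y)>0$ for all $x\in K$ and $y\notin K$ \cite[Ch.~6]{FW}. We make three assumptions.

\begin{enumerate}
\item[(A1)] $F$ and $G$ are smooth on a $d$-dimensional torus, and $GG^\top$ is positive definite. The torus is a large periodic box containing the physiological range.
\item[(A2)] All $\omega$-limit sets of $\dot x=F(x)$ lie in finitely many compact equivalence classes, as they do for Morse--Smale flows. One stable class is a hyperbolic attracting cycle $K_s$ of frequency $\nu_0$. Either there is no other (the \emph{monostable} case), or there is just one other, a hyperbolic attracting equilibrium $K_r$ (the \emph{bistable} case).
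\item[(A3)] Spikes are read from a smooth voltage $V(x)$ using levels $V_-<V_+$. A detector is armed when $V\le V_-$. When it is armed and $V$ reaches $V_+$, it records a spike and disarms. The cycle meets each level exactly twice per period, transversally, and $V(K_r)<V_-$.
\end{enumerate}
In the bistable case the barriers
\[
H_s=\cV(K_s,K_r),\qquad H_r=\cV(K_r,K_s)
\]
are positive and finite. We call the neuron \emph{tonic} if it is monostable or if $H_s>H_r$.

From now on the state includes the detector bit, so that the spike count $N_t$ is an additive functional. Neighborhoods are taken separately for the two values of the bit. The cycle then consists of two closed arcs, one armed and one disarmed.

\subsection{The prediction of phase reduction}

Let $\Theta\in\mathbb R/\mathbb Z$ be the asymptotic phase near $K_s$, so that $F\cdot\nabla\Theta=\nu_0$, with $\Theta=0$ at the spike. Let $b=G^\top\nabla\Theta$ near $K_s$, extended smoothly to the torus. The PRC $Z(\theta)\in\mathbb R^m$ is the value of $b$ at the point of the cycle with phase $\theta$. Set
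\begin{gather}
v_0=\int_0^1|Z|^2d\theta,\qquad R(\psi)=\frac1{v_0}\int_0^1Z(\theta)\cdot\Lambda Z(\theta+\psi)\,d\theta,\notag\\
\rho_Z=1-\Big(\int_0^1\frac{d\psi}{1-R(\psi)}\Big)^{-1},\qquad \pi(\psi)=\frac{1-\rho_Z}{1-R(\psi)} .\label{prc}
\end{gather}
Then $\pi$ is the phase-difference density of \cite{Nakao,ME}, and $\rho_Z=\int R\pi$ is the long-timescale correlation of \cite{AE}. Since $\int R\ge0$, Jensen's inequality gives $\rho_Z>0$ unless $\Lambda Z\equiv0$.

Near each of the two arcs, $\Theta$ has a real-valued branch. Choose the branches that take values in $[0,1]$ on the arcs, and extend them to a bounded function $g$ of the state. We define the phase diffusion $P_t$ and the error $A_t$ of phase reduction by
\begin{equation}\label{A}
P_t=\sigma\int_0^t b(X)\cdot dW,\qquad
N_t+g(X_t)-g(X_0)=\nu_0t+P_t+A_t .
\end{equation}
The integral is an It\^o integral.

\subsection{Measuring correlation}

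For fixed $\sigma$, one cell and the pair are both uniformly ergodic, by (A1) and $c<1$. Expectations and norms $\|\cdot\|_\ell$ refer to the stationary process unless a starting point is shown. We write $\mu$ for the stationary law of one cell, $\nu=\E N_1$ for its rate, and
\[
v=\lim_{T\to\infty}\frac{\Var N_T}{T},\qquad
\gamma=\lim_{T\to\infty}\frac{\Cov(N^1_T,N^2_T)}{T},\qquad \rho_\infty=\frac\gamma v .
\]

Constants $C$ do not depend on $\sigma\le1$. Between spikes the voltage must cross $[V_-,V_+]$, which takes at least a fixed time with probability at least $1/2$. Hence $N_1$ and $\sup_{t\le1}|A_t|$ have moments of all orders, bounded uniformly in $\sigma$ and in the starting point. Summing over unit intervals gives, for stopping times $S$,
\begin{equation}\label{wald}
\|A_t\|_\ell\le C_\ell(1+t),\qquad \E_x|A_S|\le C(1+\E_xS).
\end{equation}

\section{Correlation in the limit of long windows}

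\subsection{A martingale formula for $\rho_\infty$}

Let $f$ be a square-integrable function of one cell's path and input increments after time $0$, and let $f^1,f^2$ be its values for the two cells. Put $\|f\|_*^2=\E[f^1f^2]$. Let $\Pi$ be conditional expectation given the increments of $W^0$ after time $0$.

\begin{lemma}\label{hyper}
$\|\cdot\|_*$ is the seminorm of a nonnegative symmetric bilinear form, and
$\|\Pi f\|_2\le\|f\|_*\le\|f\|_{1+c}$.
\end{lemma}

\begin{proof}
Start the cells at time $-n$ from independent samples of $\mu$. They are then independent and identically distributed given $W^0$, so $\E[f^1f^2]=\|\E[f\mid W^0]\|_2^2\ge\|\Pi f\|_2^2$. Nelson's hypercontractive inequality \cite{Nelson} states that
\begin{equation}\label{nelson}
\|\E[h(W^1)\mid W^0]\|_2\le\|h(W^1)\|_{1+c}
\end{equation}
when the correlation operator, here $\Lambda^{1/2}$, has norm at most $\sqrt c$. Apply it to $h=\E[f\mid W^1]$. As $n\to\infty$ the law of the pair converges in total variation, with fixed marginals. The assertions therefore pass to the limit.
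\end{proof}

The lemma says that fluctuations carried by rare events are hardly shared. This use of hypercontractivity comes from the theory of noise sensitivity \cite{BKS}.

Let $a=\E A_1=\nu-\nu_0$. By uniform ergodicity, $\chi(x)=\lim_{t\to\infty}\E_x[A_t-at]$ exists and is bounded for fixed $\sigma$. We are free to add a constant to it. For stopping times of finite mean,
\begin{equation}\label{stop}
\chi(x)=\E_x[A_S-aS+\chi(X_S)].
\end{equation}
The process
\begin{equation}\label{M}
M_t=N_t-\nu t+(\chi+g)(X_t)-(\chi+g)(X_0)
\end{equation}
has stationary increments and is a martingale in the joint filtration of the pair. Consequently
\begin{equation}\label{vg}
vL=\|M_L\|_2^2,\qquad \gamma L=\|M_L\|_*^2\qquad(L=1,2,\dots).
\end{equation}
We have $v>0$. Otherwise $N_t-\nu t$ would be bounded, whereas $\nu>0$ and arbitrarily long silences have positive probability.

\subsection{Estimates from the exit time problem}

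Write $\ee(x)=\exp(x/\sigma^2)$. A quantity is \emph{exponentially small} if it is at most $\ee(-h)$ for some $h>0$ and all small $\sigma$. It is \emph{subexponential} if it equals $\ee(o(1))$.

Fix a small $\varepsilon>0$. We write $x\lesssim y$ if $x\le\ee(K\varepsilon)y$ for small $\sigma$, where $K$ does not depend on $\varepsilon$. We write $x\asymp y$ if also $y\lesssim x$. We always take $\varepsilon$ small enough that such factors preserve the strict inequalities between exponents that we use.

Let $U_s,U_r$ be the closed $\delta$-neighborhoods of $K_s,K_r$, where $\delta$ is sufficiently small depending on $\varepsilon$, and let $U=U_s\cup U_r$. Their hitting times are $T_s,T_r,T_U$. In the monostable case $U_r$ is empty, and statements involving the barriers are omitted. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{FW}
(a) For every $\eta>0$ there is an integer $L$ such that, for small $\sigma$ and all $x$,
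\[
\PP_x(X_L\in U)\ge\ee(-\eta),\quad \PP_x(X_L\in U_s)\ge\ee(-H_r-\eta),\quad \PP_x(X_L\in U_r)\ge\ee(-H_s-\eta).
\]
(b) For small $\sigma$, all $t\ge1$ and all $x\in U_s$, $\PP_x(T_r\le t)\le t\,\ee(-H_s+\varepsilon)$. The same holds with $r$ and $s$ exchanged.
\end{lemma}

Fix $\kappa>0$ much smaller than $\delta$. Call a path \emph{good} if, on each successive unit time interval, its position stays within $\kappa$ of the noise-free trajectory with the same initial position.

\begin{lemma}\label{local}
Let $x\in U_j$, where $j\in\{r,s\}$.

(a) The path is good up to time $t$ with probability at least $1-(1+t)\ee(-h)$, for some $h>0$. A good path lies in $U_j$ at all times after a constant $t_0$. It has no spikes if $j=r$, and satisfies $|A_t|\le C\sigma^2t$ if $j=s$.

(b) There are a stopping time $\tau\in[t_0,C\log(1/\sigma)]$ and an event $\Sigma$, decided at time $\tau$ with the help of an independent coin, such that $\PP_x(\Sigma)\ge\beta$ and $X_\tau$ has law $m_j$ given $\Sigma$. The law $m_j$ does not depend on $x$, and $\beta>0$ depends on neither $x$ nor $\sigma$.
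\end{lemma}

By Lemma~\ref{FW}(a) and repeated trials, there is a subexponential integer $t_\sigma\ge1/\sigma$ with
\begin{equation}\label{ts}
\sup_x\PP_x(T_U>t_\sigma/2)\le\exp(-\sigma^{-3}),\qquad \sup_x\E_xT_U\le t_\sigma .
\end{equation}
With Lemma~\ref{local}(a), this shows that $\sup_x\PP_x(X_{t_\sigma}\notin U)$ is exponentially small. So is $\mu(U^c)$.

It follows that pauses contain few spikes. There is an exponentially small $\vartheta$ such that
\begin{equation}\label{few}
\E_xN_S\le Ct_\sigma+\vartheta\,\E_xS\qquad\text{for stopping times }S\le T_s .
\end{equation}
To see this, write $N_S\le\sum_{n\ge0}\one_{S>n}(N_{n+1}-N_n)$. For $n\ge t_\sigma$, bound the indicator by $\one_{S>n-t_\sigma}\one_{X_n\notin U_s}$ and condition at time $n-t_\sigma$. A spike then requires either $X_n\notin U$ or a path from $U_r$ that is not good.

In the bistable case, say that the cell is \emph{pausing} if it has visited $U_r$ more recently than $U_s$. Let $\cR$ be this event at time $0$, and put
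\[
p=\PP(\cR),\qquad q(x)=\PP_x(T_r<T_s),\qquad J=q(X_1)-q(X_0).
\]
In the monostable case $p$, $q$ and $J$ are zero.

\begin{lemma}\label{switch}
In the bistable case let $H=\max(H_r,H_s)$. Pauses begin at a rate $k\asymp\ee(-H)$, and
\[
\mu(U_r)\asymp p\asymp\ee(H_r-H),\qquad \mu(U_s)\asymp\ee(H_s-H),\qquad
\E|q(X_0)-\one_\cR|+\E|J|\lesssim\ee(-H).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{FW}, $\E_xT_s\lesssim\ee(H_r)$ for all $x$, and $\E_xT_s\gtrsim\ee(H_r)$ for $x\in U_r$. The same holds with $r$ and $s$ exchanged. By stationarity, $p$ is $k$ times the mean length of a pause, and $1-p$ is $k$ times the mean length of the interval between pauses. This gives $k$, $p$, and $1-p\asymp\ee(H_s-H)$.

By the Markov property, $\E|q(X_0)-\one_\cR|$ is the probability that the last and the next neighborhood visited are different. By \eqref{ts} it is at most $2kt_\sigma+\exp(-\sigma^{-3})$. Next, $\E|J|\le2k+2\E|q(X_0)-\one_\cR|$. Finally, Lemma~\ref{local}(a) gives
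\[
p\ge\mu(U_r)=\PP(X_{t_\sigma}\in U_r)\ge\tfrac12\big(\E q(X_0)-\exp(-\sigma^{-3})\big)\gtrsim p ,
\]
and $U_s$ is treated in the same way.
\end{proof}

In particular, $\mu(U_s^c)$ is exponentially small for a tonic neuron.

\subsection{Separating phase diffusion from switching}

\begin{lemma}\label{phase}
For a tonic neuron, the stationary law of the pair converges as $\sigma\to0$ to a law on $K_s\times K_s$. Under it $\theta_1$ is uniform, and $\theta_2-\theta_1$ is independent of $\theta_1$ with density $\pi$. Moreover
\[
\|P_1\|_2^2=\sigma^2(v_0+o(1)),\qquad \|P_1\|_*^2=\sigma^2(v_0\rho_Z+o(1)).
\]
\end{lemma}

\begin{proof}
Since $\delta$ can be taken arbitrarily small, every limit point is carried by $K_s\times K_s$. It is invariant under the noise-free flow, so it has the form $d\theta_1\,\tilde\pi(d\psi)$ with $\psi=\theta_2-\theta_1$.

Write the generator of one cell as $\cL=F\cdot\nabla+\sigma^2\cL_1$. For smooth periodic $f$, take a smooth test function equal to $f(\Theta(x_2)-\Theta(x_1))$ near $U_s\times U_s$. There the generator of the pair gives
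\[
\sigma^2\Big[\tfrac12\big(|b(x_1)|^2+|b(x_2)|^2-2b(x_1)\cdot\Lambda b(x_2)\big)f''
+\big(\cL_1\Theta(x_2)-\cL_1\Theta(x_1)\big)f'\Big].
\]
Elsewhere it gives a bounded function, on a set of exponentially small probability. The stationary mean is zero. Divide by $\sigma^2$ and pass to the limit. The $f'$ terms cancel on averaging over $\theta_1$, leaving $\int(1-R)f''d\tilde\pi=0$. Thus $(1-R)\tilde\pi$ is a multiple of Lebesgue measure, and $\tilde\pi=\pi$.

The last two formulas follow from $\|P_1\|_2^2=\sigma^2\E|b(X_0)|^2$ and $\|P_1\|_*^2=\sigma^2\E[b(X^1_0)\cdot\Lambda b(X^2_0)]$.
\end{proof}

The next lemma is the main step. It says that a pause costs about $\Delta$ spikes and that, for a tonic neuron, all other corrections to phase reduction are smaller than phase diffusion. Normalize $\chi$ by $\int\chi\,dm_s=0$. Put $\Delta=-\int\chi\,dm_r$, or $\Delta=0$ in the monostable case, and let $\xi=\chi+\Delta q$. By \eqref{A} and \eqref{M},
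\begin{equation}\label{split}
M_1=P_1-\Delta J+\cE,\qquad \cE=A_1-a+\xi(X_1)-\xi(X_0).
\end{equation}

\begin{lemma}\label{key}
If the neuron is bistable with $H_s\ge H_r$, then $\Delta\asymp\ee(H_r)$ and $\sup|\xi|\lesssim1$. In particular $\|\cE\|_2\lesssim1$ and
\begin{equation}\label{DJ}
\|\Delta J\|_\ell\lesssim\ee(H_r-H_s/\ell)\qquad(1\le\ell\le2).
\end{equation}
If the neuron is tonic, then $|a|$, $\|\xi(X_0)\|_2$ and $\|\cE\|_2$ are all $o(\sigma)$.
\end{lemma}

\begin{proof}
Let $D=\sup|\chi|$, $D_s=\sup_{U_s}|\chi|$ and $D_r=\sup_{U_r}|\chi+\Delta|$. Note that $|a|\le C$ and $|\Delta|\le D$. Apply \eqref{stop} at $T_U$ and use \eqref{wald} and \eqref{ts}. This gives
\begin{align}
|\chi|&\le D_s+Ct_\sigma\one_{U^c}+Dq,\label{b1}\\
|\chi+\Delta|&\le D_r+Ct_\sigma\one_{U^c}+2D(1-q),\label{b2}\\
|\xi|&\le D_s+Ct_\sigma\one_{U^c}+D_rq.\label{b3}
\end{align}
Now let $x\in U_s$ and apply \eqref{stop} at the time $\tau$ of Lemma~\ref{local}(b). By our normalization, $\E_x[\chi(X_\tau);\Sigma]=0$. On $\Sigma^c$ use \eqref{b1}. Paths that are not good contribute an exponentially small amount to $\E_x|A_\tau|$ and to $t_\sigma\PP_x(X_\tau\notin U)$. Hence
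\begin{equation}\label{rec}
D_s\le(1-\beta)D_s+C(\sigma^2+|a|)\log(1/\sigma)+D\sup_{x\in U_s}\E_xq(X_\tau).
\end{equation}

Suppose the neuron is bistable. By \eqref{ts} and Lemma~\ref{FW}(b),
\[
\E_xq(X_\tau)\le\PP_x(T_r\le2t_\sigma)+\exp(-\sigma^{-3})\lesssim\ee(-H_s).
\]
Also, \eqref{stop} at $T_s$ gives $D\le D_s+\ee(H_r+K\varepsilon)$. Inserting both bounds in \eqref{rec} yields
\begin{equation}\label{Ds}
D\lesssim\ee(H_r),\qquad D_s\le C(\sigma^2+|a|)\log(1/\sigma)+\ee(H_r-H_s+K\varepsilon)\lesssim1 .
\end{equation}
The same argument on $U_r$, using \eqref{b2} and $\int(\chi+\Delta)\,dm_r=0$, gives $D_r\lesssim1+D\,\ee(-H_r)\lesssim1$. Thus $\sup|\xi|\lesssim1$ by \eqref{b3}.

For the lower bound on $\Delta$, stop $M$ at $T_s$, starting from $x\in U_r$. With \eqref{few} this gives
\[
\Delta\ge(\nu-\vartheta)\,\E_xT_s-\ee(K\varepsilon).
\]
A good path from $U_s$ spikes within two periods, so $\nu\ge\mu(U_s)/C\gtrsim1$. Since $\nu$ does not depend on $\varepsilon$, it is subexponential, and therefore $\vartheta=o(\nu)$. Hence $\Delta\gtrsim\ee(H_r)$. The bound \eqref{DJ} follows from $|J|\le1$ and Lemma~\ref{switch}.

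Finally, suppose the neuron is tonic. Then $\mu(U_s^c)$ is exponentially small, so Lemma~\ref{local}(a) gives $|a|\le\|A_1\|_2=O(\sigma^2)$. Thus $D_s=O(\sigma^2\log(1/\sigma))$, by \eqref{Ds} or, in the monostable case, by \eqref{rec}. The other two terms in \eqref{b3} are exponentially small in $L^2(\mu)$. For the last one this uses $D_r\lesssim1$ and $\E q^2\le\E q\lesssim\ee(H_r-H_s)$.
\end{proof}

\subsection{Thresholds for correlation transfer over long timescales}

\begin{theorem}\label{long}
Assume (A1)--(A3) and $c<1$. The following hold as $\sigma\to0$.
\begin{enumerate}
\item[(i)] If the neuron is monostable, or if $H_s>2H_r$, then $v\sim\sigma^2v_0$ and $\rho_\infty\to\rho_Z$.
\item[(ii)] If $H_s<2H_r$, then $\rho_\infty\to0$.
\item[(iii)] Suppose that $H_r<H_s<2H_r$ and $\Lambda=c\,\mathrm{Id}$ with $c>0$. Then $\sigma^2\log v\to2H_r-H_s$, while
\[
\begin{cases}
\gamma\sim\sigma^2v_0\rho_Z&\text{if }H_s>(1+c)H_r,\\[3pt]
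\sigma^2\log\gamma\to2H_r-\dfrac{2H_s}{1+c}&\text{if }H_s\le(1+c)H_r .
\end{cases}
\]
Consequently
\[
\sigma^2\log\rho_\infty\to-\min\Big\{2H_r-H_s,\ \frac{1-c}{1+c}H_s\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (i) covers monostable Type I cells. For the PRC $1-\cos2\pi\theta$ that describes them near onset \cite{Erm}, with shared fraction $c$, formula \eqref{prc} gives $\rho_Z=1-\sqrt{(1-c)(1-c/3)}$. Its slope at $c=0$ is the value $2/3$ found in \cite{BST}.

For a Type II example, take the normal form with a subcritical Hopf bifurcation and a fold of cycles,
\begin{equation}\label{nf}
dz=(I+2|z|^2-|z|^4+i\omega)z\,dt+\sigma\,dW,\qquad z\in\mathbb C,\quad -1<I<0,\quad\omega>0 .
\end{equation}
Modify it outside a large disc so that (A1) and (A2) hold. Let $V=\operatorname{Re}z$, $0<V_-<V_+<1$ and $\Lambda=c\,\mathrm{Id}$. With $y=\sqrt{1+I}$, the cycles lie at $|z|^2=1\pm y$. The radial motion decouples, so
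\[
H_r=\int_0^{1-y}|I+2s-s^2|\,ds=\tfrac13-y^2+\tfrac23y^3,\qquad
H_s=\int_{1-y}^{1+y}|I+2s-s^2|\,ds=\tfrac43y^3 .
\]
The cell is tonic for $I>-3/4$, and the shape of its PRC does not depend on $I$. Nevertheless, the limiting correlation is $0$ for $I<-2/3$ and $1-\sqrt{1-c^2}$ for $I>-2/3$. No bifurcation occurs at $I=-2/3$.

\subsection{Proof of Theorem~\ref{long}}

\subsubsection*{When phase diffusion dominates}

In case (i), Lemma~\ref{key} with $\ell=2$ gives $\|M_1-P_1\|_2=o(\sigma)$. By Lemma~\ref{hyper} the same bound holds for $\|\cdot\|_*$. Now (i) follows from \eqref{vg} and Lemma~\ref{phase}.

If only $H_s>(1+c)H_r$ is assumed, take $\ell=1+c$. We still get $\|M_1-P_1\|_*=o(\sigma)$, which is the first statement about $\gamma$ in (iii).

\subsubsection*{When switching dominates the variance}

Let $H_r\le H_s<2H_r$. From \eqref{split}, \eqref{DJ} and Lemma~\ref{hyper},
\begin{equation}\label{up}
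\sqrt v\lesssim\ee(H_r-H_s/2),\qquad \sqrt\gamma\lesssim1+\ee\big(H_r-H_s/(1+c)\big).
\end{equation}
For a fixed integer $L$, put $Q=q(X_L)-q(X_0)$. Summing \eqref{split} over unit intervals gives
\begin{equation}\label{ML}
\|M_L+\Delta Q\|_2\lesssim1 .
\end{equation}
Choose $L$ from Lemma~\ref{FW}(a) with $\eta=\varepsilon$. Then $\E Q^2\ge\PP(X_0\in U_s,X_L\in U_r)\gtrsim\ee(-H_s)$. By \eqref{vg} and \eqref{ML}, $v\gtrsim\ee(2H_r-H_s)$. Since $\varepsilon$ is arbitrary, $\sigma^2\log v\to2H_r-H_s$. As $2/(1+c)>1$, the bound \eqref{up} on $\gamma$ proves (ii) in this range.

\subsubsection*{When joint switching dominates the covariance}

Let $\Lambda=c\,\mathrm{Id}$ and $H_r<H_s<(1+c)H_r$. We must show that simultaneous switches make a contribution of the size allowed by \eqref{up}, and that nothing cancels it.

Choose a control $u$ of cost at most $H_s+\varepsilon$ that leads from a point $x_s\in K_s$ to $K_r$ in an integer time $L$. Split $Q=Q_+-Q_-$ into positive and negative parts. Then $\|\Pi Q_+\|_2^2$ is the mean of $Q_+^1Q_+^2$ for two cells started independently from $\mu$. By Lemma~\ref{phase}, both start in $U_s$ and close to $x_s$ with probability bounded below. Applying $u$ to both cells costs
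\[
\tfrac12\int|u|^2dt\ \times\ (1,1)\begin{pmatrix}1&c\\c&1\end{pmatrix}^{-1}\begin{pmatrix}1\\1\end{pmatrix}
\le\frac{2(H_s+\varepsilon)}{1+c}.
\]
The large deviation lower bound for the pair therefore gives
\begin{equation}\label{plus}
\|\Pi Q_+\|_2\gtrsim\ee\big(-H_s/(1+c)\big).
\end{equation}

On the other hand,
\[
Q_-\le\one_{\cR^c}\,q(X_0)+\one_\cR\,(1-q(X_L)).
\]
Both terms have mean $\lesssim\ee(-H_s)$, by Lemma~\ref{switch}. The first is independent of the future input, so $\Pi$ replaces it by its mean. For the second, apply \eqref{nelson} under $\PP(\cdot\mid\cR)$, under which the future input has the same law. We obtain
\[
\|\Pi Q_-\|_2\lesssim\ee(-H_s)+p\Big(\frac{\ee(-H_s)}p\Big)^{1/(1+c)}
=\ee(-H_s)+p^{c/(1+c)}\,\ee\big(-H_s/(1+c)\big).
\]
This is exponentially smaller than the bound in \eqref{plus}, because $c>0$ and $H_s>H_r$. By Lemma~\ref{hyper}, $\|Q\|_*\gtrsim\ee(-H_s/(1+c))$. Now \eqref{vg} and \eqref{ML} give a lower bound on $\gamma$ that matches \eqref{up}.

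If $H_s=(1+c)H_r$, choose $1<\ell<H_s/H_r$. H\"older's inequality and Lemma~\ref{key} give $\E[M^1_1P^2_1]=\|P_1\|_*^2+o(\sigma^2)$. The Cauchy--Schwarz inequality for $\|\cdot\|_*$ then gives $\gamma\ge\sigma^2(v_0\rho_Z-o(1))$. With \eqref{up}, this completes (iii).

\subsubsection*{When the cell is mostly at rest}

It remains to prove (ii) for $H_s<H_r$. Here $v$ may be exponentially small, so the additive errors above are too crude. We show directly that almost none of the variance arises near the rest point $x_r$. By Lemma~\ref{switch}, $\mu$ converges to the point mass at $x_r$.

Take a small ball $B$ about $x_r$ on which $V<V_-$. No spikes occur in $B$. By \eqref{M} and elliptic regularity, $\chi+g$ is smooth there and $\cL(\chi+g)=\nu$. Let $w=\nabla(\chi+g)$. While $X\in B$ we have $dM=\sigma G^\top w\cdot dW$, so
\begin{equation}\label{energy}
\sigma^2\int_B|w|^2d\mu\le Cv .
\end{equation}
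Differentiating the equation gives $\cL w=-F'^\top w+O(\sigma^2)(|w|+|\nabla w|)$, where $F'$ is the Jacobian. Since $x_r$ is a hyperbolic sink, there is a positive definite matrix $\Gamma$ with $F'\Gamma+\Gamma F'^\top=-\mathrm{Id}$ at $x_r$. Put $f=w\cdot\Gamma w$. If $B$ and $\sigma$ are small, ellipticity gives
\[
\cL f\ge\lambda f+\lambda\sigma^2|\nabla w|^2\quad\text{on }B
\]
for a constant $\lambda>0$. Let $\zeta$ be a smooth cutoff supported in $B$. Expand $\int\cL(\zeta^2f)\,d\mu=0$ and absorb the cross term into $\lambda\sigma^2\zeta^2|\nabla w|^2$. The result is
\[
\lambda\int\zeta^2f\,d\mu\le\big(\sup|F\cdot\nabla\zeta^2|+C_\zeta\sigma^2\big)\int_Bf\,d\mu .
\]
We have $|F(x)|\le C|x-x_r|$. We can therefore make the supremum as small as we wish, by letting $\zeta$ fall slowly from $1$ to $0$ as a function of $\log|x-x_r|$. With \eqref{energy}, for every $\eta>0$ there is a ball $B'$ about $x_r$ such that $\sigma^2\int_{B'}|G^\top w|^2d\mu\le\eta^2v$ for small $\sigma$.

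Let $S$ be the smaller of $1$ and the first time outside $B'$. Then $\|M_S\|_2\le\eta\sqrt v$. The remainder $M_1-M_S$ has $L^2$ norm at most $\sqrt v$ and vanishes with probability tending to one. By Lemma~\ref{hyper} and H\"older's inequality,
\[
\sqrt\gamma\le\|M_1\|_{1+c}\le(\eta+o(1))\sqrt v .
\]
Hence $\rho_\infty\to0$. \qed

\section{Correlation over finite windows}

When $H_r<H_s<2H_r$, the cell is close to its cycle with probability tending to one, yet $\rho_\infty\to0$. We now find the window length at which its pauses begin to matter.

\begin{theorem}\label{short}
Assume (A1)--(A3) and $c<1$, and let the neuron be tonic. The following hold as $\sigma\to0$.
\begin{enumerate}
\item[(i)] If $T$ is fixed and the fractional part $y$ of $\nu_0T$ is nonzero, then
\[
\rho_T\to\frac{\int_0^y\!\int_0^y\pi(s-t)\,ds\,dt-y^2}{y(1-y)} .
\]
\item[(ii)] Let $\sigma^2T\to\infty$. If the neuron is monostable, or $H_s>2H_r$, or $\limsup\sigma^2\log T<H_s-H_r$, then $\rho_T\to\rho_Z$.
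\item[(iii)] If $H_s<2H_r$ and $\liminf\sigma^2\log T>H_s-H_r$, then $\rho_T\to0$.
\end{enumerate}
\end{theorem}

The expression in (i) is the short-window formula found for phase models in \cite{AE}.

\begin{proof}
(i) By Lemmas~\ref{local}(a) and~\ref{phase}, the two counts converge jointly in law to $\lfloor\theta_i+\nu_0T\rfloor-\lfloor\theta_i\rfloor$. Their moments are bounded. Each limit is a constant plus the indicator that $\theta_i$ lies in a given arc of length $y$. This gives the formula.

In (ii) and (iii) we may take $T$ to be an integer, since rounding changes the counts by $O(1)$ in $L^2$. Put $Y=A_T-aT$, so that
\begin{equation}\label{NT}
N_T-\nu T=P_T+Y+O(1).
\end{equation}
Let $\cE_n$ and $J_n$ be the shifts of $\cE$ and $J$ by time $n$. A tilde denotes subtraction of the conditional mean given $X_n$. Since $\cE_n-\Delta J_n$ is a martingale difference, $Y=Y'+Y''$, where
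\[
Y'=\sum_{n<T}\tilde\cE_n+\xi(X_0)-\xi(X_T),\qquad
Y''=\Delta\Big(q(X_T)-q(X_0)-\sum_{n<T}\tilde J_n\Big).
\]
Let $\Omega$ be the event that the cell is pausing neither at time $0$ nor at time $T$. Lemmas~\ref{switch} and~\ref{key} give
\begin{equation}\label{YY}
\|Y'\|_2=o(\sigma\sqrt T),\qquad \E[|Y''|;\Omega]\lesssim Tp,\qquad \PP(\Omega^c)\le2p .
\end{equation}

(ii) By \eqref{NT} and Lemma~\ref{phase}, it is enough to show that $\|Y\|_2=o(\sigma\sqrt T)$. In the monostable case $Y''=0$ and we are done.

In the bistable case, \eqref{wald} with $\ell$ large gives $\E[Y^2;|Y|>\ee(\varepsilon)T]\le T^2p$. On the complementary event, use $Y^2\le4Y'^2+2|Y||Y''|$ on $\Omega$, and $Y^2\le\ee(2\varepsilon)T^2$ off $\Omega$. Then \eqref{YY} gives
\[
\E Y^2\le o(\sigma^2T)+\ee(K\varepsilon)T^2p .
\]
This suffices when $\limsup\sigma^2\log T<H_s-H_r$. If $H_s>2H_r$, it covers all $T\le\ee(H_s/2)$. For larger $T$ use
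\[
\|Y''\|_2\lesssim\sqrt T\,\ee(H_r-H_s/2)+\ee\big((3H_r-H_s)/2\big).
\]
This is $o(\sigma\sqrt T)$, because $3H_r-H_s<H_s/2$.

(iii) Passing to a subsequence, assume that $\sigma^2\log T\to\alpha\in(H_s-H_r,\infty]$.

Suppose first that $\alpha>H_r$. The boundary terms in \eqref{M} have second moment $\lesssim\ee(3H_r-H_s)$, which is $o(vT)$. Thus $\rho_T=\rho_\infty+o(1)\to0$.

Suppose now that $\alpha\le H_r$. For $z\in U_s$ and $t\le T$, equation \eqref{M} and Lemmas~\ref{FW}(b) and~\ref{key} give
\[
|\E_z[N_t-\nu t]|\lesssim1+\Delta\,\E_zq(X_t)\lesssim1+Tp .
\]
Let $x\in U_r$ and $S=\min(T_s,T)$. By Lemma~\ref{FW}(b), $\E_xS\gtrsim T$. Use \eqref{few} up to time $S$ and the last bound afterwards. Since $\nu\to\nu_0$,
\[
\E_x[\nu T-N_T]\ge(\nu-\vartheta)\E_xS-\ee(K\varepsilon)(1+Tp)\gtrsim T .
\]
As $\mu(U_r)\gtrsim p$, it follows that $\Var N_T\gtrsim pT^2$.

On the other hand, \eqref{NT} and \eqref{YY} show that $|N_T-\nu T|\lesssim\sqrt T+Tp$ with probability tending to one. The ratio of this to $\sqrt p\,T$ is $(Tp)^{-1/2}+\sqrt p$, which is exponentially small. So the standardized count $f=(N_T-\nu T)/\sqrt{\Var N_T}$ tends to zero in probability. It is bounded in $L^2$ and $1+c<2$. Hence $\rho_T=\|f\|_*^2\le\|f\|_{1+c}^2\to0$.
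\end{proof}

\section{Summary and discussion}

For weak noise, and under (A1)--(A3), we have obtained the following picture.

\begin{enumerate}
\item The PRC determines long-timescale correlation in monostable neurons of any dimension, and in bistable neurons with $H_s>2H_r$.
\item A bistable neuron with $H_s<2H_r$ transfers no long-timescale correlation in the limit, whatever its PRC and for every $c<1$.
\item If $H_r<H_s<2H_r$, there are three ranges of window length. Short windows show the synchrony of the phase model. Intermediate windows show its count correlation $\rho_Z$. Windows beyond the scale $\exp[(H_s-H_r)/\sigma^2]$ show no correlation.
\end{enumerate}

Type II dynamics thus offer two ways to remove slow correlations. One is the cancellation between lobes of the PRC found in \cite{BST}, which requires a PRC of mean zero and holds to first order in $c$. The other is bistability, which needs no such balance and leaves short-timescale synchrony intact. It works by adding variability that is almost entirely private.

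The covariance threshold shows when a population can average this variability away. For $n$ cells, the variance of the mean count per unit time is $\gamma+(v-\gamma)/n$. Suppose that $\Lambda=c\,\mathrm{Id}$. If $(1+c)H_r<H_s<2H_r$, each cell has an exponentially large Fano factor, while the variance of an infinite population is the one predicted by phase reduction. If $H_r<H_s<(1+c)H_r$, joint pauses make the population variance exponentially large as well.

The results have limits. They are asymptotic in $\sigma$, and a recording must be long enough to sample many pauses before its statistics reflect the collapse. We have not determined the limit of $\rho_\infty$ at $H_s=2H_r$. Assumption (A1) allows the gating noise to be an arbitrarily small fixed multiple of the current noise, but it excludes noise in the voltage alone. Finally, we computed the barriers only for the normal form \eqref{nf}. For a particular biophysical model, they and (A2) must be checked separately.

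\section{Appendix}

We use the finite-time large deviation principle for \eqref{sde}, uniformly in the starting point, and three facts from \cite[Ch.~6, \S\S1 and 4]{FW}.
\begin{itemize}
\item $\cV$ is continuous.
\item From every unstable class, some stable class can be reached at zero cost.
\item If a compact set contains no $\omega$-limit set, the probability of remaining in it for time $L$ is at most $\ee(-h(L-L_0))$ for small $\sigma$, with constants $h,L_0>0$.
\end{itemize}

\subsection{Proof of Lemma~\ref{FW}}

(a) Every noise-free trajectory approaches one of the classes, so $\cV(x,K_s\cup K_r)=0$ for all $x$. The triangle inequality gives $\cV(x,K_s)\le H_r$ and $\cV(x,K_r)\le H_s$. A path can be prolonged along an attractor at no cost, and one extra period sets the detector bit correctly. By compactness, nearly optimal paths can be chosen with a common duration $L$. The large deviation lower bound gives (a), and hence \eqref{ts}.

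(b) Let $O_1,\dots,O_l$ be the closed $\delta$-neighborhoods of all the classes, ignoring the bit. Consider a chain of distinct neighborhoods from that of $K_s$ to that of $K_r$. For small $\delta$, the costs $\cV(O_i,O_j)$ of its links add up to at least $H_s-\varepsilon/2$. Choose $L$ so that avoiding all the $O_i$ for time $L$ has probability at most $\ee(-H_s)$.

Take a time interval of length $2t_\sigma$, with any initial state. Except with probability $\ee(-H_s+o(1))$, no gap between visits to $\bigcup O_i$ in this interval exceeds $L+1$. Suppose the path passes from $U_s$ to $U_r$ within the interval. Erasing loops from its itinerary leaves a chain as above, whose links are crossed in order, each within time $L+1$. There are subexponentially many ways to choose the chain and the unit intervals in which its links begin. For each choice, the strong Markov property and the large deviation upper bound give probability at most $\ee(-H_s+\varepsilon/2+o(1))$.

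Now suppose that $T_r\le t$, starting from $U_s$. Either the final passage from $U_s$ lies in such an interval beginning at an integer time $n\le t$, or $U$ is avoided for time $t_\sigma/2$ after such an integer. A union bound and \eqref{ts} finish the proof. The argument is symmetric in $r$ and $s$. \qed

\subsection{Proof of Lemma~\ref{local}}

(a) The probability bound follows from Gronwall's inequality and the exponential martingale inequality. By hyperbolicity, near $K_j$ there is a smooth function $\Phi$, comparable to the squared distance from $K_j$, with $F\cdot\nabla\Phi\le-\lambda\Phi$. Along a good path, each unit of time multiplies $\sqrt\Phi$ by at most $e^{-\lambda/2}$ and adds at most $C\kappa$. The path therefore stays within $C\delta$ of $K_j$, and within $C\kappa$ after a constant time.

Near $K_r$ there are no spikes, by (A3). Near $K_s$, transversality implies that the detector of a good path changes state only close to the two points where it does so on the cycle, and in the same order. So the path lies in $U_s$ after time $t_0$, and $N_t+g(X_t)$ is a continuous lift of $\Theta(X_t)$. It\^o's formula gives $A_t=\sigma^2\int_0^t\cL_1\Theta(X_s)\,ds$.

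(b) Near $K_j$ we have $\cL\Phi\le-\lambda\Phi+C\sigma^2$. Hence at time $t_*=(2/\lambda)\log(1/\sigma)$ the position is within $C\sigma$ of $K_j$ with probability at least $1/2$. If it is not, put $\tau=t_*$ and declare that $\Sigma$ fails.

Otherwise, let $\varphi$ be the noise-free trajectory from $X_{t_*}$. Fix $x_j\in K_j$ with $V(x_j)<V_-$, and choose $u\in[1,1+1/\nu_0]$ so that $|\varphi_u-x_j|\le C\sigma$. Put $\tau=t_*+u$. The process $(X_{t_*+t}-\varphi_t)/\sigma$ starts at $0$. On every fixed ball its coefficients are smooth and elliptic, uniformly in $\sigma$. The standard lower bound for the Dirichlet heat kernel shows that its density at time $u$ is bounded below on any fixed ball.

The conditional law of $X_\tau$ therefore dominates $2\beta m_j$ for a constant $\beta>0$, where $m_j$ is uniform on the ball of radius $\sigma$ about $x_j$. The detector is armed throughout this ball. Following Nummelin's splitting construction \cite{Num}, let $\Sigma$ occur with probability equal to the density of $2\beta m_j$ with respect to that conditional law, evaluated at $X_\tau$. \qed

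\end{document}
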